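# Optimal Investment in a Dual Risk Model with Lagged Profits: When to Cut Research and Development

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the state-independent dual risk model, a constant rate of spending on research and development (R&D) minimizes the ruin probability, provided that R&D pays off at once. We study the problem when it pays off after a random lag and has strictly diminishing returns, so that the state includes the whole history of spending. Suppose that profits and lags have finite variance and that the past spending rate was constant and at most the profit-maximizing one. As the profit margin $\varepsilon$ tends to zero, we obtain matching closed-form bounds on the minimal ruin probability, uniformly in the mean lag $L$. An explicit strategy attains the upper bound, given a small initial cash buffer. Cutting R&D starts to matter when $L$ is of order $\varepsilon^{-3/2}$, and for longer lags its benefit is exponential in $L\varepsilon^{3/2}$. For an established company with wealth of order $1/\varepsilon$, a market index with small or zero Sharpe ratio lowers the critical lag to order $1/\varepsilon$. For a fixed margin and large wealth, a company that has been following the constant rule loses only a bounded factor by keeping it if and only if the tail of the lag distribution is square integrable.

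## 1 Introduction

In the Cramér–Lundberg model an insurer earns a steady premium and pays random claims. The dual risk model exchanges the two roles:
$$dX_t=-\rho\,dt+dJ_t,\qquad X_0=x>0. \tag{1.1}$$
Here $\rho>0$ is a running cost and $J_t=\sum_{i\le N_t}Y_i$ is a compound Poisson stream of profits. The model describes a company that lives on its inventions; see e.g. Avanzi et al. [1].

Browne [3] and Hipp and Plum [10] minimized the ruin probability of an insurer that invests in a risky asset. Fahim and Zhu [7] introduced the corresponding problem for R&D. In their model, spending at rate $C_t$ immediately raises the intensity of profits to $F(C_t)$. In the state-independent case they proved that a constant rate $C^*$ is optimal and that the minimal ruin probability is $e^{-\beta x}$, where
$$C^*=\operatorname*{arg\,min}_{C\ge0}\frac{\rho+C}{F(C)},\qquad (\rho+C^*)\beta=F(C^*)\left(1-\mathbb E e^{-\beta Y_1}\right),\quad\beta>0. \tag{1.2}$$
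Under this rule a company close to ruin spends as much as a rich one.

Part of the motivation in [7] is that companies reduce R&D in recessions, which saves money at once and does its damage years later. A model without a lag cannot say whether such cuts are wise. Zhu [15], following Dassios and Zhao [5], introduced random lags into (1.1) and obtained ruin asymptotics, but that model has no control. With both a lag and a control, the state is in general infinite-dimensional; see Gozzi et al. [8] for this difficulty in advertising models. We know of no earlier result on minimizing the ruin probability in the dual model in this situation.

We prove three theorems for smooth, strictly concave $F$. The precise assumptions are in Section 2 and in the statements. Let $\varepsilon$ be the largest attainable expected profit rate and $L$ the mean lag.

(i) *Thin margins.* Assume finite variances, and let $\varepsilon\to0$. Theorem 2 gives matching bounds in closed form, uniformly in $L$. For example, take a company that has been spending $C^*$, with $x$ of order $1/\varepsilon$. If $\ell$, an explicit multiple of $L\varepsilon^{3/2}$, stays bounded, then the minimal ruin probability satisfies
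$$V(x)\sim\frac{e^{-\beta x}}{1+\int_0^\infty e^{\,r-r^3/(3\ell^2)}\,dr}.$$
The strategy keeps R&D at the profit-maximizing level until net worth reaches a threshold. It then cuts just enough to preserve a small cash buffer. The theorem also gives the critical seed capital of a start-up.

(ii) *Fixed margin.* For a company that has been spending $C^*$, Theorem 5 shows that $e^{-\beta x}/V(x)$ is bounded exactly when the tail of the lag is square integrable. Otherwise it gives the sharp growth of the logarithm of this ratio as $x\to\infty$.

(iii) *A market index.* Take a company that has been spending at the profit-maximizing rate. Let $x$ be of order $1/\varepsilon$, let $L=O(\varepsilon^{-3/2})$, and let the Sharpe ratio be $O(\varepsilon)$. With finite variances, Theorem 6 shows that the minimal ruin probability is of order $1/(1+\varepsilon L)$. So for $\varepsilon^{-1}\ll L\ll\varepsilon^{-3/2}$, cuts and trading together drive it to zero, although neither can do so alone.

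We do not solve the case of a fixed margin with $L$ comparable to $x$, and in (iii) we do not identify the constant.

Several ingredients have precedents. Diffusion approximations of ruin go back to Iglehart [11], and Cohen and Young [4] studied them by sub- and supersolutions. Scale functions serve as verification functions in Pestien and Sudderth [12]. Collapse of the state space is familiar in queueing control [9]. The effective dynamics that we find are a diffusion analogue of the state-dependent model of Zhu [16]. Reduced investment at low liquidity appears in the finite-dimensional dividend models of [2, 13], and gambling for resurrection in [14]. Our main new step is a pathwise inequality that converts solvency into a loss of drift, for every strategy and every shape of the lag distribution.

Section 2 introduces the model. Section 3 minimizes the ruin probability over R&D strategies, and Section 4 adds the market index. Section 5 gives numerical values.

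## 2 A Dual Risk Model with Lagged Profits

The profits $Y_i$ are i.i.d. copies of a positive random variable $Y$ with mean $m<\infty$, each independent of the past. The function $F:[0,\infty)\to[0,\infty)$ is continuous, and it is $C^2$ on $(0,\infty)$ with
$$F'>0>F'',\qquad F'(0+)=\infty,\qquad F'(\infty)=0.$$
This covers the main example of [7], namely $F(C)=\lambda+\delta C^\gamma$ with $0<\gamma<1$.

Spending $C_t$ produces innovations at rate $F(C_t)$. Each pays off after a lag with distribution function $G$ on $[0,\infty)$, and we write $\bar G=1-G$. Before time $0$, innovations were produced at a constant rate $F_0\ge0$; a start-up has $F_0=0$. Thus $N_t$ has intensity
$$\Lambda_t=F_0\bar G(t)+\int_{[0,t]}F(C_{t-r})\,G(dr), \tag{2.1}$$
and the cash of the company is
$$X_t=x-\int_0^t(\rho+C_s)\,ds+J_t. \tag{2.2}$$
A strategy $C$ is a bounded nonnegative process, predictable for the filtration of $J$ on its canonical space. The company therefore learns of a success when it is paid. We set
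$$\tau=\inf\{t:X_t\le0\},\qquad V(x)=\inf_C\mathbb P(\tau<\infty).$$
A zero lag gives the model of [7]. A constant strategy with $F_0=0$ gives that of [15].

Define the profit-maximizing rate $\hat C$, its revenue $q$, and the margin $\varepsilon$ by
$$mF'(\hat C)=1,\qquad q=mF(\hat C),\qquad \varepsilon=q-\hat C-\rho .$$
We assume $\varepsilon>0$. For $F(C)=\lambda+\delta C^\gamma$ this is the condition for $V<1$ given in [7].

Given a reference rate $\bar C>0$, we describe the control by $u$, and its inefficiency by $\varphi(u)$, where
$$u=\frac{F(C)-F(\bar C)}{F'(\bar C)},\qquad \varphi(u)=C-\bar C-u. \tag{2.3}$$
The function $\varphi$ is convex on an interval that contains $0$ in its interior. For some $c>0$,
$$\varphi(u)\sim\kappa u^2\ \ (u\to0),\qquad \varphi(u)\ge c\min\{u^2,|u|\},\qquad \kappa=-\frac{F''(\bar C)}{2F'(\bar C)}. \tag{2.4}$$
Except in Section 3.4, we take $\bar C=\hat C$, so that $u=mF(C)-q$.

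Suppose that the mean lag $L$ is positive and finite. The expected value of the innovations not yet paid, which we call the pipeline, is
$$P_t=mF_0\int_t^\infty\bar G(r)\,dr+\int_0^t mF(C_s)\bar G(t-s)\,ds .$$
Define the centered net worth and its initial value by
$$Z_t=X_t+P_t-qL,\qquad z=x+(mF_0-q)L .$$
Let $k=\bar G/L$, which is a probability density, and let $H(t)=\int_t^\infty k$. Put $\nu_t=\Lambda_t/F(\hat C)$, and $u_s=mF_0-q$ for $s<0$.

**Lemma 1.** *Let $M_t=J_t-m\int_0^t\Lambda_s\,ds$, a martingale. Then*
$$Z_t=z+\int_0^t(\varepsilon-\varphi(u_s))\,ds+M_t, \tag{2.5}$$
$$X_t=Z_t-L\int_0^\infty u_{t-r}k(r)\,dr,\qquad \nu_t=1+\frac1q\int_{[0,\infty)}u_{t-r}\,G(dr). \tag{2.6}$$
*Moreover, $Z_t\ge-qL$ for $t\le\tau$, and $\int_0^\infty\nu_t\,dt=\infty$ a.s. on $\{\tau=\infty\}$.*

*Proof of Lemma 1.* Fubini's theorem gives $P_t-P_0=m\int_0^t(F(C_s)-\Lambda_s)\,ds$. Adding (2.2) yields (2.5). The identities (2.6) restate the definitions. The bound on $Z$ holds because $X,P\ge0$ up to $\tau$. If $\int_0^\infty\nu<\infty$, only finitely many profits arrive, and $\rho>0$ forces ruin. ∎

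## 3 Minimizing the Ruin Probability

We first fix $F$ and the law of $Y$, and vary $\rho$ so that $\varepsilon\to0$. We assume:

**(A)** $\mathbb EY^2<\infty$, and the lag is distributed as $L\xi$ for a fixed $\xi\ge0$ with $\mathbb E\xi=1$ and $\mathbb E\xi^2<\infty$.

Deterministic lags are included. Write $y^\pm=\max\{\pm y,0\}$, and put
$$D=\tfrac12F(\hat C)\,\mathbb EY^2,\qquad \ell=\frac{L\varepsilon^{3/2}}{D\sqrt\kappa}.$$
For $\theta>0$ define
$$U(y)=\frac1D\left(\theta y+\frac{\kappa(y^-)^3}{3L^2}\right),\qquad \Psi_{\theta,L}(z)=\frac{\int_z^\infty e^{-U(y)}dy}{\int_{-\infty}^\infty e^{-U(y)}dy}. \tag{3.1}$$
For $z\ge0$ this reads
$$\Psi_{\theta,L}(z)=\frac{e^{-\theta z/D}}{1+I\big((\theta/\varepsilon)^{3/2}\ell\big)},\qquad I(\ell)=\int_0^\infty e^{\,r-r^3/(3\ell^2)}dr. \tag{3.2}$$
The function $I$ increases from $I(0):=I(0+)=0$, and $I(\ell)\sim\sqrt{\pi\ell}\,e^{2\ell/3}$ as $\ell\to\infty$.

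**Theorem 2.** *Assume (A), and let $0<\eta<1/2$. There are constants $\varepsilon_0,\ell_0,\eta'>0$, depending only on $\eta$, $F$ and the laws of $Y$ and $\xi$, with the following property. For all $0<\varepsilon<\varepsilon_0$, $L>0$, $0\le F_0\le F(\hat C)$ and $x>0$,*
$$V(x)\ge(1-\eta)\,\Psi_{(1+\eta)\varepsilon,L}(z). \tag{3.3}$$
*If also $x\ge\eta L\sqrt\varepsilon$, then*
$$V(x)\le(1+\eta)\,\Psi_{(1-\eta)\varepsilon,L}(z). \tag{3.4}$$
*The bound (3.4) is achieved by $C\equiv\hat C$ when $\ell<\ell_0$, and otherwise by the strategy*
$$mF(C_t)=\max\left\{mF(0),\ \min\left\{q,\ \frac{X_{t-}+P_t-d}{L}\right\}\right\},\qquad d=\eta'L\sqrt\varepsilon. \tag{3.5}$$

Some lower bound on $x$ is needed in (3.4), because $V(0+)=1$ whatever the pipeline.

The formula has a simple interpretation. A steady revenue $q+u$ ties up $(q+u)L$ in the pipeline. A company with $Z<0$ can therefore sustain at most $u=Z/L$, and its drift is about $\varepsilon-\kappa(Z^-)^2/L^2$. The function $\Psi_{\varepsilon,L}$ is the probability that the diffusion with this drift and variance rate $2D$ goes to $-\infty$. Below $-L\sqrt{\varepsilon/\kappa}$, the cuts needed to stay liquid make the company unprofitable, which forces further cuts.

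**Corollary 3.** *Assume (A) and $0\le F_0\le F(\hat C)$. Let $\varepsilon\to0$ with $\liminf x/(L\sqrt\varepsilon)>0$.*

*(i) If $\ell\to\ell_\infty\in(0,\infty)$ and $\varepsilon z/D\to\zeta\in\mathbb R$, then*
$$V(x)\to\frac1{1+I(\ell_\infty)}\int_\zeta^\infty\exp\left(-r-\frac{(r^-)^3}{3\ell_\infty^2}\right)dr .$$
*If instead $\ell\to0$, the limit is $e^{-\zeta^+}$.*

*(ii) Suppose that $\ell\to\infty$ and $z/(L\sqrt{\varepsilon/\kappa})\to\zeta\in\mathbb R$. If $\zeta<-1$, then $V(x)\to1$. If $\zeta>-1$, then*
$$-\frac{\log V(x)}{\ell}\to\frac23+\zeta+\frac{(\zeta^-)^3}{3}>0 .$$
*In this sense the critical capital of a start-up is $L(q-\sqrt{\varepsilon/\kappa})$.*

*(iii) Let $F_0=F(C^*)$, so that the constant strategy $C^*$ has ruin probability $e^{-\beta x}$. If $\ell$ is bounded and $x\asymp1/\varepsilon$, then $V(x)\sim e^{-\beta x}/(1+I(\ell))$. If $\ell\to\infty$ and $x\asymp L\sqrt\varepsilon$, then $V(x)=e^{-\beta x-(2/3+o(1))\ell}$.*

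*Proof of Corollary 3.* Parts (i) and (ii) follow from Theorem 2 by a change of variables and by Laplace's method, letting $\eta\to0$ last.

For (iii), the first-order condition for $C^*$ gives
$$0<mF'(C^*)-1=\frac{mF(C^*)-\rho-C^*}{\rho+C^*}\le\frac\varepsilon\rho .$$
So $0<\hat C-C^*=O(\varepsilon)$ and $z=x-O(\varepsilon L)$. By (1.2),
$$F(C^*)\left(m-\frac{1-\mathbb Ee^{-\beta Y}}\beta\right)=\varepsilon-O(\varepsilon^2),$$
and hence $\beta\sim\varepsilon/D$. Now apply (i) and (ii) along subsequences. ∎

### 3.1 A Technical Lemma

Fix $\eta$, put $R=512/\eta$, and choose $\ell_0>0$ with $I(2\ell_0)\le\eta/2$. Throughout, $\theta\in[\varepsilon/2,3\varepsilon/2]$. By (3.2) and the monotonicity of $\Psi_{\theta,L}$,
$$(1+\eta/2)^{-1}e^{-\theta z^+/D}\le\Psi_{\theta,L}(z)\le e^{-\theta z^+/D}\qquad\text{if }\ell\le\ell_0. \tag{3.6}$$
In the proof of Theorem 2, the positive constants $c,c'$ may change from line to line. They and all $o(\cdot)$ terms are uniform in $L,x,F_0$ and the strategy.

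We have $\langle M\rangle_t=2D\int_0^t\nu$. Since $e^{-y}-1+y\le y^2/2$ for $y\ge0$,
$$\exp\left(-\alpha M_t-\alpha^2D\int_0^t\nu_s\,ds\right)\ \text{ is a supermartingale for every }\alpha>0. \tag{3.7}$$

Let
$$b(y)=DU'(y)=\theta-\frac{\kappa(y^-)^2}{L^2},\qquad f(y)=\int_y^\infty e^{-U(r)}dr .$$
The convex function $U$ has its minimum at $y_0=-L\sqrt{\theta/\kappa}$. Define $a<y_0$ by $U(a)=U(y_0)+R$, and let $a'=(a+y_0)/2$.

**Lemma 4.** *Suppose that $\ell\ge\ell_0$.*

*(i) We have $f(a)\ge(1-e^{-R})f(-\infty)$ and $|b(a')|(a'-a)\ge DR/8$.*

*(ii) There is a constant $K$ with $\kappa a^2/L^2\le K\varepsilon$. For $y\ge a$ we have $|b(y)|\le K\varepsilon$ and $f(y)\le c'L\sqrt\varepsilon\,e^{-U(y)}$.*

*(iii) Uniformly in $y\ge a$,*
$$F(\hat C)\,\mathbb E\big[f(y+Y)-f(y)-Yf'(y)\big]=e^{-U(y)}\big(b(y)+o(\varepsilon)\big).$$

*Proof of Lemma 4.* (i) Let $h=y_0-a$. The graph of $U$ lies below its chord on $[a,y_0]$, and above the extension of that chord to the left of $a$. Hence
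$$\int_{-\infty}^ae^{-U}\le\frac hRe^{-U(y_0)-R},\qquad\int_a^{y_0}e^{-U}\ge\frac hRe^{-U(y_0)}(1-e^{-R}).$$
This gives the first claim. Next, $|b(y_0-r)|=\kappa(2|y_0|r+r^2)/L^2$ for $r\ge0$. So $|b(a')|\ge|b(a)|/4\ge DR/(4h)$, which gives the second.

(ii) The last formula also gives $R\ge\kappa h^3/(3DL^2)$. Since $\ell\ge\ell_0$, both $L^{2/3}$ and $1/\varepsilon$ are at most $c'L\sqrt\varepsilon$. This bounds $|a|$, and then $|b|$. For $y\ge a$ and $r\ge0$ we have $U(y)-U(y+r)\le R$. Therefore
$$f(y)e^{U(y)}\le e^R(|a|+D/\theta)\le c'L\sqrt\varepsilon .$$

(iii) By Taylor's formula, the left side equals
$$e^{-U(y)}\int_0^\infty b(y+r)e^{U(y)-U(y+r)}\,\frac{F(\hat C)\,\mathbb E(Y-r)^+}{D}\,dr .$$
The fraction is a fixed probability density in $r$. On $[a,\infty)$ we have $|b'|\le c'\sqrt\varepsilon/L\le c'\varepsilon^2$. Consequently
$$\big|b(y+r)e^{U(y)-U(y+r)}-b(y)\big|\le c'\varepsilon\min\{1,\varepsilon r\},$$
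and dominated convergence applies. ∎

### 3.2 The Lower Bound

*Proof of (3.3).* Let $\theta=(1+\eta)\varepsilon$ and $L'=L\max\{1,\ell_0/\ell\}$. In this proof $b,U,f,a,a'$ are built from $(\theta,L')$, so Lemma 4 applies. Fix any strategy.

*Step 1: solvency costs drift.* Put $p_t=\varphi(u_t)$ for $t\ge0$, and define
$$\bar u_t=\int_0^tu_{t-r}k(r)\,dr,\qquad\tilde u_t=\int_{[0,t]}u_{t-r}\,G(dr).$$
Define $\bar p_t,\tilde p_t$ from $p$ in the same way. Since $\varphi(0)=0$ and $p\ge0$, Jensen's inequality and Fubini's theorem give
$$\varphi(\bar u_t)\le\bar p_t,\qquad\varphi(\tilde u_t)\le\tilde p_t,\qquad\int_0^t\bar p\le\int_0^tp,\qquad\int_0^t\tilde p\le\int_0^tp. \tag{3.8}$$

Let $\psi(y)=\min\{\kappa(y^-)^2,K\varepsilon\}$. It is nonincreasing, with Lipschitz constant $c'\sqrt\varepsilon$. By (2.4), and because $\varphi$ decreases to the left of $0$,
$$\varphi(w)\ge\psi(y)-o(\varepsilon)\qquad\text{whenever }w\le y.$$
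For $t<\tau$, the inequality $X_t>0$ and (2.6) give $\bar u_t\le Z_t/L+qH(t)$. As $L'\ge L$, it follows that
$$\bar p_t\ge\psi(Z_t/L')-c'\min\{\varepsilon,\sqrt\varepsilon H(t)\}-o(\varepsilon). \tag{3.9}$$

*Step 2: changing the variance also costs drift.* Let $B(y)=(1+\eta/4)\varepsilon-\psi(y/L')$, so that $|B|\le c'\varepsilon$. By (2.6), (2.4) and (3.8),
$$|B(Z_t)(1-\nu_t)|\le c'\varepsilon\big(|\tilde u_t|+\bar G(t)\big)\le\sqrt\varepsilon\,\tilde p_t+c'\varepsilon\bar G(t)+o(\varepsilon). \tag{3.10}$$
For the last inequality, distinguish whether or not $|\tilde u_t|$ exceeds a large multiple of $\sqrt\varepsilon$.

Let $g(t)=c'\min\{\varepsilon,\sqrt\varepsilon H(t)\}+c'\varepsilon\bar G(t)$ collect the time-dependent errors in (3.9) and (3.10). The function $s\mapsto H(Ls)=\mathbb E(\xi-s)^+$ is integrable by (A). Dominated convergence therefore gives $\int_0^\infty g=o(L\sqrt\varepsilon)$.

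Define
$$\hat Z_t=z+\int_0^t\chi_s\,ds+M_t,\qquad\chi_t=\varepsilon-(1-\sqrt\varepsilon)\bar p_t-\sqrt\varepsilon\,\tilde p_t-g(t).$$
By (2.5) and (3.8), $\hat Z_t\ge Z_t-o(L\sqrt\varepsilon)$ for all $t$. The function $B$ is nondecreasing with Lipschitz constant $c'\sqrt\varepsilon/L'$, so $B(Z_t)\le B(\hat Z_t)+o(\varepsilon)$. For small $\varepsilon$ and $t<\tau$, (3.9) and (3.10) give $\chi_t\le B(Z_t)\nu_t$. Since $\theta-\psi(y/L')\le b(y\vee a)$, we obtain
$$\chi_t\le\big(b(\hat Z_t\vee a)-\eta\varepsilon/2\big)\nu_t,\qquad t<\tau. \tag{3.11}$$
The history of spending now enters the bound only through the factor $\nu_t$, which multiplies the jump intensity as well.

*Step 3: reaching the level $a$.* Let $T=\inf\{t:\hat Z_t\le a\}$, and suppose that $z>a$. The process $\hat Z$ has no downward jumps. By (3.11) and Lemma 4(iii), $f(\hat Z_t)$ stopped at $T\wedge\tau$ is a bounded submartingale. Until then its compensator grows at rate at least $(\eta\varepsilon/4)\nu_te^{-U(\hat Z_t)}$.

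This submartingale converges, and its compensator is a.s. finite. On $\{T\wedge\tau=\infty\}$, the process $\hat Z$ therefore has a limit in $[a,\infty]$. The limit must be $\infty$, because $\int_0^\infty\nu=\infty$. Thus $f(z)\le f(a)\mathbb P(T\wedge\tau<\infty)$, and
$$\mathbb P(T\wedge\tau<\infty)\ge\Psi_{\theta,L'}(z). \tag{3.12}$$
For $z\le a$ this is trivial.

*Step 4: from the level $a$ to ruin.* For $\alpha,\alpha'>0$ we have
$$\mathbb P\big(M_t\ge\alpha+\alpha'\langle M\rangle_t\text{ for some }t\big)\le\sum_{j\ge0}\frac{2^j\alpha/\alpha'}{(2^{j-1}\alpha)^2}=\frac8{\alpha\alpha'}.$$
This is a weak form of the Dubins–Savage inequality [6]. It follows by applying Doob's inequality up to the times at which $\langle M\rangle$ exceeds $2^j\alpha/\alpha'$.

Apply it after time $T$, on $\{T<\tau\}$, with $\alpha=a'-a$ and $\alpha'=|b(a')|/(4D)$. By Lemma 4(i), with conditional probability at least $1-256/R=1-\eta/2$,
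$$M_t-M_T<a'-a+\tfrac12|b(a')|\int_T^t\nu\qquad\text{for all }t\ge T.$$
While $\hat Z\le a'$, (3.11) gives $\chi\le-|b(a')|\nu$. On the event above, $\hat Z$ therefore cannot reach $a'$ before $\tau$, and
$$\hat Z_t\le a'-\tfrac12|b(a')|\int_T^t\nu,\qquad T\le t<\tau.$$
If $\tau=\infty$, this forces $Z_t\to-\infty$, which contradicts Lemma 1.

Hence $\mathbb P(\tau<\infty)\ge(1-\eta/2)\Psi_{\theta,L'}(z)$ by (3.12). Finally, $\Psi_{\theta,L'}\ge(1-\eta/2)\Psi_{\theta,L}$, by (3.6) when $L'\ne L$. ∎

### 3.3 The Upper Bound

*Proof of (3.4).* Let $\theta=(1-\eta)\varepsilon$. Both strategies in the theorem have $u_s\le0$ for all real $s$. By (2.6), $X\ge Z$ and $\nu\le1$.

If $\ell<\ell_0$, take $C\equiv\hat C$. Then $e^{-\theta Z_t/D}$ is a supermartingale by (3.7). So the ruin probability is at most $e^{-\theta z^+/D}$, and (3.6) gives the claim.

Now let $\ell\ge\ell_0$, and use (3.5) with $\eta'\le\eta$ to be chosen. By Lemma 4(i), we may assume $z>a$. We bound separately the probability that net worth falls to $a$ and the probability that cash runs out first.

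*Step 1: loss of net worth.* Put
$$\hat Z_t=Z_t+K\varepsilon\int_0^t\bar G,\qquad T=\inf\{t:\hat Z_t\le a\}.$$
Then $0\le\hat Z-Z\le K\varepsilon L=o(d)$. Before $T$, for small $\varepsilon$, the floor $mF(0)$ in (3.5) is inactive, and
$$u_t=-\frac{(Z_{t-}-d)^-}{L},\qquad|u_t|\le c'\sqrt\varepsilon,\qquad 0\le1-\nu_t\le\bar G(t)+c'\sqrt\varepsilon .$$
Here $c'$ does not depend on $\eta'$. Choose $\eta'$ so small that, for small $\varepsilon$,
$$\varphi(u_t)\le\kappa(\hat Z_{t-}^-)^2/L^2+\eta\varepsilon/4\qquad\text{before }T.$$
By Lemma 4, the drift of $f(\hat Z_t)$ before $T$ is
$$e^{-U(\hat Z_t)}\Big[-\varepsilon+\varphi(u_t)-K\varepsilon\bar G(t)+\nu_t\big(b(\hat Z_t)+o(\varepsilon)\big)\Big]\le-\frac{\eta\varepsilon}2e^{-U(\hat Z_t)}\le-\omega f(\hat Z_t),$$
where $\omega=c\sqrt\varepsilon/L$. So $e^{\omega t}f(\hat Z_t)$, stopped at $T$, is a supermartingale. It follows that
$$\mathbb P(T<\infty)\le\frac{f(z)}{f(a)},\qquad\mathbb P(T>n,\ \hat Z_n\le d)\le e^{-\omega n}\frac{f(z)}{f(d)}. \tag{3.13}$$

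*Step 2: earlier ruin requires a fast fall.* Suppose that $\tau<T$. Then $-c'L\sqrt\varepsilon\le Z_\tau\le X_\tau=0$. Set $Z_s=z$ for $s<0$. Since $x\ge d$, we have $Lu_s\le\min\{0,Z_s-d\}$ for all $s\le\tau$, including negative $s$.

Let $\Gamma$ be a large constant. If $Z_{\tau-r}<Z_\tau+d/2$ for all $0\le r\le\Gamma L$, then (2.6) gives
$$X_\tau=\int_0^\infty(Z_\tau-Lu_{\tau-r})k(r)\,dr\ge\frac d2\big(1-H(\Gamma L)\big)-c'L\sqrt\varepsilon\,H(\Gamma L).$$
Since $H(\Gamma L)=\mathbb E(\xi-\Gamma)^+$, we can fix $\Gamma$, independently of $L$ and $\varepsilon$, so that the right side is positive. This contradicts $X_\tau=0$.

As $Z$ has no downward jumps, there is thus a last time $s\in[0,\tau)$ with $Z_s\ge Z_\tau+d/2$. Equality holds at $s$, and $\tau-s\le\Gamma L$. The process $Z$ decreases at a bounded speed, whereas $d\ge c/\varepsilon$. So for small $\varepsilon$ the integer $n=\lceil s\rceil$ satisfies
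$$n<\tau\le n+\Gamma L,\qquad\hat Z_n\le d,\qquad Z_\tau-Z_n\le-d/3.$$
The drift in (2.5) contributes only $O(\varepsilon L)=o(d)$ on $[n,\tau]$. Hence $M_\tau-M_n\le-d/4$.

*Step 3: fast falls are negligible.* By (3.7), given the past at time $n$, the probability of such a fall within time $\Gamma L$ is at most
$$\exp\left(-\frac{d^2}{64D\Gamma L}\right)\le e^{-c\ell/\sqrt\varepsilon}.$$
We have $1/\omega\le c'\ell/\varepsilon^2$, and $f(a)/f(d)\le c'e^{c'\ell}$ by (3.2). Summing over $n$ with (3.13) gives
$$\mathbb P(\tau<T)\le\frac{c'\ell}{\varepsilon^2}\,e^{c'\ell-c\ell/\sqrt\varepsilon}\,\frac{f(z)}{f(a)}=o(1)\frac{f(z)}{f(a)},$$
uniformly in $\ell\ge\ell_0$. Therefore $\mathbb P(\tau<\infty)\le(1+o(1))f(z)/f(a)$. Lemma 4(i) now gives (3.4), and Theorem 2 is proved. ∎

### 3.4 The Fixed-Margin Case

We now fix all parameters, drop (A), and let $x\to\infty$. In this subsection $u$, $\varphi$ and $\kappa$ are defined by (2.3) and (2.4) with $\bar C=C^*$. Put
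$$m_*=\frac{1-\mathbb Ee^{-\beta Y}}\beta=\frac{\rho+C^*}{F(C^*)}=\frac1{F'(C^*)},\qquad m_\beta=\mathbb E[Ye^{-\beta Y}]<m_*,$$
$$v=(m_*-m_\beta)F(C^*),\qquad S(t)=\int_0^t\bar G(r)^2\,dr .$$

**Theorem 5.** *Let $\varepsilon>0$ and $F_0=F(C^*)$, and let $G$ be any distribution on $[0,\infty)$. If $S(\infty)<\infty$, then $ce^{-\beta x}\le V(x)\le e^{-\beta x}$ for some $c>0$ and all $x>0$. If $S(\infty)=\infty$, then*
$$\log\frac{e^{-\beta x}}{V(x)}\sim\frac{\beta}{4\kappa}\,S(x/v),\qquad x\to\infty .$$

For tails $\bar G(t)\sim t^{-\alpha}$, the threshold is thus $\alpha=1/2$. An infinite mean lag is not enough for cuts to gain more than a bounded factor.

*Proof of Theorem 5. Step 1: change of measure.* Fix a strategy. Let $\mathbb Q$ have density process $\exp(-\beta J_t+\beta m_*\int_0^t\Lambda)$. Under $\mathbb Q$, the process $M'_t=J_t-m_\beta\int_0^t\Lambda$ is a martingale. Since $\rho+C=m_*F(C^*)+u+\varphi(u)$,
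$$X_t=x-vt-\int_0^t\Big[\varphi(u_s)+u_s\Big(1-\frac{m_\beta}{m_*}G(t-s)\Big)\Big]ds+M'_t. \tag{3.14}$$
Also $m_*F(C)\le\rho+C$, which gives
$$X_t-M'_t\le x-\Big(1-\frac{m_\beta}{m_*}\Big)\rho t+m_\beta F_0\int_0^t\bar G .$$
The last term is $o(t)$, so optional stopping yields $\mathbb E_{\mathbb Q}\tau<\infty$. Evaluating the density at $\tau$, where $X_\tau=0$, we find
$$\mathbb P(\tau<\infty)=e^{-\beta x}\,\mathbb E_{\mathbb Q}e^{\beta\Xi},\qquad\Xi=\int_0^\tau\big[\varphi(u_s)+u_s\bar G(\tau-s)\big]ds. \tag{3.15}$$
Taking $u\equiv0$ gives $V(x)\le e^{-\beta x}$.

*Step 2: lower bound.* Fix $0<\eta<1/2$, and let
$$\Phi=\int_0^\tau\varphi(u_s)\,ds,\qquad\Delta(r)=\sup_u\{-u\bar G(r)-(1-\eta)\varphi(u)\}.$$
The function $\Delta$ is nonincreasing, and it is finite because $u$ is bounded below. By (2.4),
$$\Delta(r)=\frac{(1+o(1))\,\bar G(r)^2}{4(1-\eta)\kappa},\qquad r\to\infty.$$
Pathwise, $\Xi\ge\eta\Phi-\int_0^\tau\Delta$. This settles the case $S(\infty)<\infty$.

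Assume from now on that $S(\infty)=\infty$, and put $t_x=x/((1-\eta)v)$. By (2.4), $|u|\le\eta v+c'\varphi(u)$. Optional stopping in (3.14) then gives $\mathbb E_{\mathbb Q}\tau\le t_x+c'\mathbb E_{\mathbb Q}\Phi$. By concavity,
$$\mathbb E_{\mathbb Q}\int_0^\tau\Delta\le\int_0^{t_x}\Delta+c'\Delta(t_x)\,\mathbb E_{\mathbb Q}\Phi .$$
For large $x$ we have $c'\Delta(t_x)\le\eta$, and so $\mathbb E_{\mathbb Q}\Xi\ge-\int_0^{t_x}\Delta$ for every strategy. Jensen's inequality in (3.15), together with $S(t_x)\le S(x/v)/(1-\eta)$, gives
$$\log\frac{e^{-\beta x}}{V(x)}\le\frac{\beta+o(1)}{4\kappa(1-\eta)^2}\,S(x/v). \tag{3.16}$$

*Step 3: upper bound.* Since $V$ is nonincreasing, we may take $x$ to be an integer. Let $T_j=\inf\{t:X_t\le j\}$, and let $j_0$ be large. On $(T_{j+1},T_j]$ use
$$u=-\frac{\bar G((1+2\eta)j/v)}{2\kappa}\quad\text{if }j\ge j_0,\qquad u=0\quad\text{if }j<j_0 .$$
Then $\delta_0=\bar G((1+2\eta)j_0/v)/(2\kappa)$ bounds $|u|$ and tends to $0$ as $j_0\to\infty$.

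Under $\mathbb Q$, the drift of $X$ is $-v+O(\delta_0)$. Its jumps have intensity at most $F(C^*)$ and a finite exponential moment. For large $j_0$, Chernoff's bound therefore gives constants $c,c'$, independent of $j_0$ and $x$, such that
$$\mathbb Q\big(|\tau-T_j-j/v|>\eta j/v\big)\le c'e^{-cj}\ \ (j\le x),\qquad\mathbb Q(\tau-T_j>t)\le c'e^{-ct}\ \ (t\ge2j/v). \tag{3.17}$$
Let $j^*$ be the largest $j\le x$ for which the first event occurs, or $0$ if there is none. Put $\vartheta=\tau-T_{j^*+1}$. Splitting according to whether $j^*+1>\lfloor vt/2\rfloor$, we get $\mathbb Q(\vartheta>t)\le c'e^{-ct}$, again uniformly in $j_0$ and $x$.

Let $\Gamma=(1+2\eta)/(1-\eta)$. Suppose that $s\in(T_{j+1},T_j]$ with $j>j^*$ and $j\ge j_0$. Then $r=\tau-s$ satisfies $r\le(1+2\eta)j/v\le\Gamma r$. For large $j_0$ we also have $\varphi(u)\le(1+\eta)\kappa u^2$. Hence
$$\varphi(u_s)+u_s\bar G(r)\le-\frac{1-\eta}{4\kappa}\,\bar G(\Gamma r)^2 .$$
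At times with $j\le j^*$, we have $r\le\vartheta$ and the integrand of $\Xi$ is at most $\delta_0$. At times with $j^*<j<j_0$, we have $r\le2j_0/v$ and the integrand vanishes. Since $S(t)=o(t)$, there is a constant $c''$, depending on $j_0$ but not on $x$, such that
$$\Xi\le-\frac{1-\eta}{4\kappa\Gamma}S(\Gamma\tau)+2\delta_0\vartheta+c''.$$

On $\{\tau\ge(1-\eta)x/v\}$ we have $S(\Gamma\tau)\ge S(x/v)$. The complement has probability at most $c'e^{-cx}$, and on it $\Xi\le\delta_0x/v$. Fixing $j_0$ large enough, we conclude that
$$\mathbb E_{\mathbb Q}e^{\beta\Xi}=O\left(\exp\left(-\frac{\beta(1-\eta)}{4\kappa\Gamma}S(x/v)\right)+e^{-cx/2}\right).$$
The second term is negligible because $S(x/v)=o(x)$. Combine this with (3.15) and (3.16), and let $\eta\to0$. ∎

## 4 Investing in a Market Index

We return to (A) and $\bar C=\hat C$. As in [7], the company may now also hold an amount $A_t$ in an index that follows a geometric Brownian motion:
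$$dX_t=-(\rho+C_t)\,dt+dJ_t+A_t(\mu\,dt+\sigma\,dW_t),\qquad\mu\ge0,\quad\sigma>0 .$$
The filtration includes $W$. The process $A$ is progressively measurable with $\mathbb E\int_0^tA_s^2\,ds<\infty$ for all $t$. The trading gains are added to (2.5), while (2.6) and the bound $Z_t\ge-qL$ are unchanged. Let $V_{\rm mkt}$ be the minimal ruin probability over $(C,A)$.

**Theorem 6.** *Assume (A) and $F_0=F(\hat C)$, and fix $K\ge1$. There are $c,c',\varepsilon_0>0$ such that*
$$\frac c{1+\varepsilon L}\le V_{\rm mkt}(x)\le\frac{c'}{1+\varepsilon L}$$
*whenever $0<\varepsilon<\varepsilon_0$, $\ell\le K$, $\mu/\sigma\le K\varepsilon$ and $K^{-1}\le\varepsilon x\le K$.*

*Proof of Theorem 6. Lower bound.* Now $z=x$, and $u_s=0$ for $s<0$. With the notation of (3.8), put
$$\hat Z_t=x+\int_0^t\big(\varepsilon-\tfrac12\bar p_s-\tfrac12\tilde p_s\big)ds+M_t+\int_0^tA_s(\mu\,ds+\sigma\,dW_s)\ \ge\ Z_t .$$
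Before ruin, $\bar u_t\le Z_t/L$ and $Z_t\ge-qL$. So (2.4), (3.8) and $\ell\le K$ give
$$\tfrac12\bar p_t\ge c(Z_t^-/L)^2\ge c_1\varepsilon(\varepsilon\hat Z_t^-)^2$$
for a constant $c_1>0$. Also $\tilde p_t\ge\varphi(q(\nu_t-1))\ge c$ whenever $\nu_t\le1/2$.

For a large constant $\Gamma$, define
$$h(y)=\frac{\Gamma\varepsilon}{1+(\varepsilon y^-)^2},\qquad f(y)=\int_y^\infty\exp\left(-\int_0^rh\right)dr .$$
Then $f''=h|f'|$, and $h$ is nondecreasing and at most $\Gamma\varepsilon$. For small $\varepsilon$, Taylor's formula as in Lemma 4 gives
$$F(\hat C)\,\mathbb E[f(y+Y)-f(y)-Yf'(y)]\ge\tfrac12Dh(y)|f'(y)| .$$
For every $A$ we have $A\mu f'+\frac12A^2\sigma^2f''\ge-|f'|\mu^2/(2\sigma^2h)$. For small $\varepsilon$ we also have $\frac12\nu_tDh+\frac12\tilde p_t\ge\frac14Dh$.

Write $w=1+(\varepsilon\hat Z_t^-)^2$. Before ruin, the drift of $f(\hat Z_t)$ is then at least
$$\varepsilon|f'(\hat Z_t)|\left[\frac{D\Gamma}{4w}+c_1(w-1)-1-\frac{K^2w}{2\Gamma}\right].$$
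Fix $\Gamma$ so large that the bracket is at least $1$ for all $w\ge1$. Then $f(\hat Z_{t\wedge\tau})$ is a submartingale bounded by $f(-qL)$. Its compensator is finite, so $\hat Z_t\to\infty$ on $\{\tau=\infty\}$, as in Section 3.2. Since $\int_{-\infty}^0h=\Gamma\pi/2$,
$$\mathbb P(\tau<\infty)\ge\frac{f(x)}{f(-qL)}\ge\frac{e^{-\Gamma K}}{1+\Gamma qe^{\Gamma\pi/2}\varepsilon L}.$$

*Upper bound.* We may assume that $L/x$ exceeds a large constant, since otherwise the claim is trivial. The strategy releases cash from the pipeline by successively deeper cuts and stakes it on the index. Put
$$c_0=\mathbb E\min\{\xi,1\},\qquad w_j=2^jx,\qquad\alpha_j=\frac{2w_j}{c_0L}.$$
Fix $0<\alpha_*\le c_0/(16\kappa)$ such that $\varphi(-\alpha)$ is defined and at most $2\kappa\alpha^2$ for $0\le\alpha\le\alpha_*$. Let $n\ge1$ be the largest $j$ with $\alpha_j\le\alpha_*$. Then $w_n\ge cL$, and
$$L\varphi(-\alpha_j)\le\frac{4\kappa}{c_0}\alpha_jw_j\le\frac{w_{j-1}}2,\qquad1\le j\le n. \tag{4.1}$$
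We always use $u\le0$, so $X\ge Z$ and $\nu\le1$. Moreover, by (2.6),
$$X_t\ge Z_t+2w_j\qquad\text{if }u\le-\alpha_j\text{ on }(t-L,t). \tag{4.2}$$

A *rescue* starts from $Z=x$ and has at most $n$ stages. Stage $j$ starts from $Z=2x-w_{j-1}$ and uses $u=-\alpha_j$. It has two parts.

1. The company waits for time $L$ without trading. If $Z$ falls to $2x-w_j$ during this time, we declare failure.
2. It then holds a large constant amount $A$ until $Z$ is outside $(2x-w_j,2x)$. An upper exit ends the rescue successfully. A lower exit starts stage $j+1$, or is declared a failure if $j=n$.

After a success the company takes $u=0$ and $A=0$ until $Z$ returns to $x$, when a new rescue starts. The first rescue starts at time $0$.

Ruin cannot occur before a failure. Between rescues and during the first wait, $X\ge Z>0$. During wait $j\ge2$, (4.2) gives $X\ge Z+w_j>0$. During trading in stage $j$, it gives $X\ge Z+2w_j>0$.

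By (4.1) and Doob's inequality, a given rescue fails during a wait with probability at most
$$\sum_{j\ge1}\frac{8DL}{w_{j-1}^2}\le c'\varepsilon^2L\le\frac{c'}{\varepsilon L}.$$
The last inequality uses $\ell\le K$.

Now hold all parameters fixed and let $A\to\infty$. The trading time is of order $A^{-2}$, so drifts and jumps have a vanishing effect. The probability of a lower exit from a starting point $y>2x-w_j$ therefore tends to the Brownian value $(2x-y)^+/w_j$, uniformly in $y$ and the history. Choose $A$ so that the error is at most $4^{-j}$ for each $j\le n$.

Given the past at the start of stage $j$, the probability that the stage ends with a lower exit is then at most
$$\frac{w_{j-1}+c'\alpha_jw_j+\sqrt{2DL}}{w_j}+4^{-j}=:\frac{1+\delta_j}2 .$$
Here $\sum_{j\le n}\delta_j\le c'$, since $\sum_{j\le n}\alpha_j\le2\alpha_*$ and $\sqrt L/x\le c'\varepsilon^{1/4}$. So all $n$ exits are lower ones with probability at most $c'2^{-n}\le c'/(\varepsilon L)$.

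Finally, by (3.7), a success is followed by another rescue with probability at most $e^{-\varepsilon x/D}\le e^{-1/(KD)}$. The expected number of rescues is therefore bounded, and $V_{\rm mkt}(x)\le c'/(\varepsilon L)$. ∎

**Remark 7.** In the setting of Theorem 6, let $\varepsilon^{-1}\ll L\ll\varepsilon^{-3/2}$. Without trading, Corollary 3(i) gives $V(x)\sim e^{-\varepsilon x/D}$. With trading but with $C\equiv\hat C$, the dynamics do not depend on $L$, so Theorem 6 with $L=1$ bounds the ruin probability away from zero. With both controls it tends to zero, even if $\mu=0$. The strategy in the proof uses large positions in the index, which are admissible here as in [7].

## 5 Numerical Studies

For $F(C)=\lambda+\delta C^\gamma$ with $0<\gamma<1$, the constants in Theorem 2 are
$$\hat C=(\delta\gamma m)^{\frac1{1-\gamma}},\qquad\varepsilon=\lambda m+\Big(\frac1\gamma-1\Big)\hat C-\rho,\qquad\kappa=\frac{1-\gamma}{2\hat C},\qquad D=\frac{\lambda+\delta\hat C^\gamma}2\,\mathbb EY^2 .$$
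Expanding $e^r$ in (3.2) gives
$$I(\ell)=\frac13\sum_{j\ge0}\frac{(3\ell^2)^{(j+1)/3}}{j!}\,\Gamma\Big(\frac{j+1}3\Big),$$
where $\Gamma(\cdot)$ is the gamma function. Table 1 lists the limiting ratio in Corollary 3(iii). The entries are values of the limit formula; they are not simulations at a positive margin.

| $\ell$ | 0.1 | 0.5 | 1 | 2 | 5 |
|---|---|---|---|---|---|
| $1/(1+I(\ell))$ | 0.754 | 0.425 | 0.247 | 0.097 | 0.0088 |

*Table 1. Limit, as $\varepsilon\to0$, of the minimal ruin probability divided by the ruin probability of the constant strategy $C^*$.*

At $\ell=1$, cutting R&D in distress removes about three quarters of the ruin probability. At $\ell=5$ it removes more than 99%.
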